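\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rdk}{\mathbb{R}^{d\times k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hmu}{\mu^\natural}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{BalLOT from a random start:\\ Global recovery guarantees for any number of clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

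\begin{document}
\maketitle

\begin{abstract}
Lloyd's algorithm and EM can be trapped far from the truth on arbitrarily well-separated data.
We prove that balancing the clusters removes these traps, up to an error that is essentially independent of the number of clusters.
Consider a balanced mixture of $k$ Gaussians in $\R^d$ with noise level $\sigma$ and means in a ball of radius $R\geq\sigma\sqrt{\log k}$.
Every local minimizer of the population balanced $k$-means objective estimates the means with mean squared error $O(d\sigma R)$.
If the means are $\Delta$-separated, it misclusters a fraction $O(d\sigma R/\Delta^2)$ of the data.
On large samples, the unmodified BalLOT algorithm attains these bounds from a random or $k$-means++ initialization.
We prove analogous guarantees for Sinkhorn EM, and for entropic BalLOT on arbitrary ball-shaped clusters at every sample size.
Finally, we show that a separation nearly linear in $d$ is necessary.
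The main step combines spectral sparsification with the Birkhoff--von Neumann theorem.
\end{abstract}

\section{Introduction}

Given points $x_1,\ldots,x_n\in\R^d$ and a divisor $k\geq2$ of $n$, the \textbf{balanced $k$-means problem} asks for clusters $C_1,\ldots,C_k$ of $n/k$ points each and centroids $\mu_1,\ldots,\mu_k$ that minimize
\[
\frac1n\sum_{j\in[k]}\sum_{i\in C_j}\|x_i-\mu_j\|^2.
\]
A natural heuristic, which goes back to~\cite{BBD}, alternates between optimally transporting the data to the centroids and recomputing the centroids.
Luo and Mixon~\cite{LM} call it \textbf{BalLOT}, and they call its entropically regularized variant \textbf{E-BalLOT}.

Without size constraints, alternating minimization fails in a well-understood way: several centroids crowd into one planted cluster while another centroid straddles several~\cite{Jin,QZC}.
Balance forbids crowding, but it permits another kind of failure, in which the planted clusters are cut into pieces and each centroid averages pieces of different clusters.
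We show that such configurations are unstable unless their error is small.

\subsection{Existing guarantees}

For $k>2$ clusters in unit balls with $\Delta$-separated centers, Luo and Mixon prove that one step of BalLOT recovers the clusters if each initial centroid is within $\Delta/2-1$ of its own planted center.
They also prove that an averaged objective has no spurious local minimizers.
That average is taken with the assignment held fixed, so the noise only contributes an additive constant.
BalLOT chooses its assignment after seeing the noise, and so even with infinitely many samples it descends a different function.
They leave open the analysis of multiple steps, of $k$-means++ initialization, of Gaussian mixtures, and of E-BalLOT.

\subsection{A stability approach}

Bad fixed points certainly exist.
Place $k$ identical round clusters evenly around a circle, and let each centroid collect half of two consecutive clusters.
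To escape, all $k$ centroids should rotate together.

In general, a clustering is compared with the planted one through a doubly stochastic confusion matrix $\Pi$, and mass can only be moved along cycles in the support of $\Pi$.
These cycles can be long and their entries tiny, so following a single cycle costs powers of $k$.
Instead, we replace $\Pi$ by a doubly stochastic matrix that has only $O(kd)$ nonzero entries and inherits the second-order optimality condition.
We then draw a permutation from the Birkhoff decomposition of the sparse matrix and move every centroid toward the cluster assigned to it.
Stability in this direction bounds the total error by a multiple of the number of nonzero entries, which is $O(d)$ per centroid.

\subsection{Related work}

Population EM converges globally for two equally weighted Gaussians~\cite{XHM,DTZ}.
For $k\geq3$ there are bad local optima at arbitrarily large separation, and randomly initialized EM can fail with probability $1-e^{-\Omega(k)}$~\cite{Jin}.
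One remedy is to fit more than $k$ components~\cite{Zhou}; see~\cite{Zhang} for the role of the dimension in that approach.
Table~\ref{table} compares these results with ours, which use exactly $k$ centroids.
Our subject is local search: spectral methods and careful seeding can cluster at smaller separations than we require.

\begin{table}[t]
\centering
\begin{tabular}{lllll}\hline
Algorithm & Clusters & Initialization & Outcome & Reference\\\hline\hline
EM & $k=2$ & random & recovery & \cite{XHM,DTZ}\\
EM & $k\geq3$ & random & can fail at any separation & \cite{Jin}\\
gradient EM & any & random, extra centers & recovery if separated & \cite{Zhou}\\\hline
BalLOT & any & near the truth & exact recovery & \cite{LM}\\
BalLOT & any & random & error rate $O(d\sigma R/\Delta^2)$ & Theorem~\ref{thm:sample}\\\hline
\end{tabular}
\caption{Guarantees for local search under mixture models.}
\label{table}
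\end{table}

The idea that marginal constraints improve the landscape is due to Mena, Nejatbakhsh, Varol and Niles-Weed~\cite{MNVN}, who introduced Sinkhorn EM.
The closest result we know is due to Mena~\cite{Mena}, who excludes a class of many-fit-one configurations for the entropic loss under a separation condition.
We bound the error of all stable configurations, with or without regularization.

Population BalLOT is also known as Lloyd's algorithm for uniform quantization.
M\'erigot, Santambrogio and Sarrazin~\cite{MSS} bound its cost after one step from well-spread points.
Portales, Cazelles and Pauwels~\cite{PCP} use o-minimality to prove that it converges to a critical point for certain compactly supported densities, without determining the nature of that point.
We borrow their use of o-minimality, along with the saddle-avoidance strategy of~\cite{LSJR}.
The latter needs an additional argument here, since the BalLOT update is not a local diffeomorphism.

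\subsection{Contributions and roadmap}

Section~\ref{sec:results} states our results.
Theorem~\ref{thm:landscape} bounds the error of every stable fixed point under a Gaussian mixture.
Theorem~\ref{thm:avoid} shows that almost every initialization leads to such a point, and Theorem~\ref{thm:sample} transfers the conclusion to large samples.
Theorem~\ref{thm:balls} treats E-BalLOT with no distributional assumptions, and Theorem~\ref{thm:lower} gives lower bounds.
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} describes what remains open.
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{Main results}\label{sec:results}

\subsection{Stable fixed points and recovery}

\begin{definition}[balanced Gaussian mixture]\label{def:gmm}
Let $S$ be uniform on $[k]$, and given $S=p$, let $X\sim N(\hmu_p,\Sigma_p)$, where $0\prec\Sigma_p\preceq\sigma^2I$.
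We write
\[
R:=\max_p\|\hmu_p\|+\sigma\sqrt{2\log k},
\qquad
\Delta:=\min_{p\neq p'}\|\hmu_p-\hmu_{p'}\|.
\]
The origin may be placed anywhere.
A \textit{balanced sample} consists of $n/k$ independent points from each component.
\end{definition}

Let $P$ be either such a mixture or the empirical distribution of a data set.
An \textit{assignment} is a random pair $(X,J)$ with $X\sim P$ and $J$ uniform on $[k]$.
For $\lambda\geq0$ and $\mu=[\mu_1\cdots\mu_k]\in\Rdk$, put
\[
f(\mu):=\min_{(X,J)}\Big\{\E\|X-\mu_J\|^2+2\lambda\, I(X;J)\Big\},
\]
where $I(X;J)$ is the mutual information.
In terms of an optimal assignment, define
\[
\cost(\mu):=\E\|X-\mu_J\|^2,
\qquad
T(\mu)_j:=\E[X\mid J=j].
\]
We study the iteration $\mu^{t+1}=T(\mu^t)$.
For empirical $P$, this is BalLOT when $\lambda=0$.
When $\lambda>0$, it is E-BalLOT with regularization $2\lambda$ and exactly solved assignment steps.
The choice $\lambda=\sigma^2$ gives Sinkhorn EM for spherical components.

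There are two \textit{smooth cases}.
In the first, $\lambda>0$ and we put $\Omega:=\Rdk$.
In the second, $\lambda=0$, $P$ is a Gaussian mixture, and $\Omega$ is the set of matrices with distinct columns.
In both, $f$ is twice continuously differentiable on $\Omega$ and $T(\mu)=\mu-\frac k2\nabla f(\mu)$.

\begin{definition}[stable fixed point]
A point $\mu\in\Omega$ is a \textit{stable fixed point} if $T(\mu)=\mu$ and $\nabla^2f(\mu)\succeq0$.
\end{definition}

Every local minimizer of $f$ is a stable fixed point (Lemma~\ref{lem:calculus}).
We state our bounds in terms of the cost, which controls both estimation and misclustering.

\begin{proposition}\label{prop:recovery}
Suppose the planted label $S$ and the assigned label $J$ of $X$ are both uniform on $[k]$, and put $\eta:=2\,\E\|X-\mu_J\|^2+2\,\E\|X-\hmu_S\|^2$.
Then some permutation $\pi$ satisfies
\[
\frac1k\sum_{j\in[k]}\|\mu_j-\hmu_{\pi(j)}\|^2\leq\eta,
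\qquad
\Delta^2\cdot\Prob\{S\neq\pi(J)\}\leq4\eta.
\]
\end{proposition}

\subsection{The population landscape}

\begin{theorem}\label{thm:landscape}
Let $P$ be a balanced Gaussian mixture and let $\lambda\geq0$.
Every stable fixed point $\mu$, and in particular every local minimizer of $f$, satisfies
\[
\cost(\mu)\leq Cd(\lambda+\sigma R).
\]
\end{theorem}

No separation is assumed.
By Proposition~\ref{prop:recovery}, when $\lambda\leq\sigma^2$, every local minimizer estimates the means with mean squared error $O(d\sigma R)$ and misclusters a fraction $O(d\sigma R/\Delta^2)$ of the population.
The number of clusters enters only through the term $\sigma\sqrt{2\log k}$ in $R$.

For example, suppose all distances between means are comparable to $\Delta$, and $\Delta\geq\sigma\sqrt{\log k}$.
Then the misclustering rate is $O(d\sigma/\Delta)$.
Random means on a sphere have comparable distances once $d$ is a large multiple of $\log k$, and in that dimension a separation of order $\sigma\log k$ already gives $99\%$ accuracy.

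\subsection{Convergence from a random initialization}

\begin{theorem}\label{thm:avoid}
Suppose that $\lambda=0$ and $P$ is a balanced Gaussian mixture, or that $\lambda>0$ and $P$ is finitely supported.
Then for Lebesgue-almost every $\mu^0$, the iterates converge to a stable fixed point.
\end{theorem}

Together, the last two theorems give our main algorithmic guarantee.

\begin{theorem}\label{thm:sample}
Fix a balanced Gaussian mixture, and draw a balanced sample of size $n$.
\begin{itemize}
\item[(a)]
Suppose the initialization, which may depend on the data, converges in distribution as $n\to\infty$ to a random matrix with a density.
For every $\delta>0$, there exist $t_0$ and $n_0$ such that for $n\geq n_0$, with probability at least $1-\delta$, the BalLOT iterates satisfy
\[
\cost(\mu^t)\leq Cd\sigma R\qquad\forall\,t\geq t_0.
\]
This applies to Gaussian initialization, to $k$ random data points, and to $k$-means++~\cite{AV}.
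\item[(b)]
Fix $\lambda>0$.
With probability tending to $1$ as $n\to\infty$, E-BalLOT converges from almost every initialization to a point of cost at most $Cd(\lambda+\sigma R)$.
\end{itemize}
\end{theorem}

The number of steps $t_0$ does not depend on $n$, but we do not obtain explicit bounds on $t_0$ or $n_0$.
With enough regularization, neither a large sample nor a noise distribution is needed.

\begin{theorem}\label{thm:balls}
Suppose the data have norm at most $R$ and form $k$ planted clusters of equal size, where cluster $p$ lies within distance $r\leq R$ of $\hmu_p$.
Let $\lambda>0$ satisfy $\lambda\geq rR$.
Then from almost every initialization, E-BalLOT converges to a point of cost at most $Cd\lambda$.
Giving each data point its most likely label in the limit misclusters a fraction at most $Cd\lambda/\Delta^2$ of the data, and none at all if $\Delta^2\geq Ckd\lambda$.
\end{theorem}

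\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large, and let the planted centers be the $k=2^{d-1}$ points of $\{\pm1\}^d$ with an odd number of negative entries, so that $\Delta=2\sqrt2$.
Suppose that either
\begin{itemize}
\item[(a)] $\lambda=0$ and $P$ is the Gaussian mixture with $\Sigma_p=\sigma^2I$ and $\sigma=(\log d)/d$, or
\item[(b)] $\lambda=8/d$ and every data point equals its planted center.
\end{itemize}
Then there is a stable fixed point that attracts an open set of initializations, has cost at least $1$, and satisfies $\Prob\{S=\pi(J)\}\leq1/d$ for every permutation $\pi$.
\end{theorem}

By~(a), a separation of order $\sigma d/\log d$ does not prevent almost total misclustering.
In particular, the population objective has spurious local minimizers that the averaged objective of~\cite{LM} does not detect.
By~(b), the cost bound in Theorem~\ref{thm:balls} is sharp up to the constant.

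\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries and proof of Proposition~\ref{prop:recovery}}

We take $J$ to be conditionally independent of $S$ given $X$.
The \textit{confusion matrix} $\Pi_{pj}:=\Prob\{J=j\mid S=p\}$ is doubly stochastic whenever $J$ is uniform.

\begin{proof}[Proof of Proposition~\ref{prop:recovery}]
We have $\frac1k\sum_{p,j}\Pi_{pj}\|\hmu_p-\mu_j\|^2=\E\|\hmu_S-\mu_J\|^2\leq\eta$.
Since $\Pi$ is an average of permutation matrices, some $\pi$ satisfies the first inequality.
Then $\E\|\hmu_S-\hmu_{\pi(J)}\|^2\leq4\eta$, which gives the second.
\end{proof}

For $\psi\in\R^k$, put $a_j(x):=\langle x,\mu_j\rangle-\psi_j$ and
\[
u(x):=\lambda\log\Big(\frac1k\sum_je^{a_j(x)/\lambda}\Big),
\qquad
\Psi(\mu,\psi):=k\,\E u(X)+\sum_j\psi_j,
\qquad
h(\mu):=\min_\psi\Psi(\mu,\psi),
\]
with $u:=\max_ja_j$ when $\lambda=0$.
The function $h$ is convex, and Kantorovich duality~\cite{PC} gives
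\[
f(\mu)=\E\|X\|^2+\tfrac1k\|\mu\|_F^2-\tfrac2kh(\mu).
\]
Any pair $(\mu,\psi)$ defines a label $J$.
If $\lambda>0$, then given $X=x$, we take $J=j$ with probability $q_j(x)\propto e^{a_j(x)/\lambda}$.
If $\lambda=0$, we take $J=j$ on the \textit{cell} $V_j:=\{a_j=u\}$.
In the smooth cases, this is the optimal assignment when $\psi$ minimizes $\Psi(\mu,\cdot)$.

We identify a direction $(v,w)\in\Rdk\times\R^k$ with the affine functions $F_j(x):=\langle x,v_j\rangle-w_j$, and define
\begin{equation}\label{eq:energy}
\cE(F):=
\begin{cases}
\displaystyle\frac k\lambda\,\E\Var(F_J(X)\mid X)&\text{if }\lambda>0,\\[1em]
\displaystyle k\sum_{j<l}\int_{V_j\cap V_l}\frac{(F_j-F_l)^2}{\|\mu_j-\mu_l\|}\,\rho\,d\mathcal H^{d-1}&\text{if }\lambda=0,
\end{cases}
\end{equation}
where $\rho$ is the density of $P$.
The next lemma is standard; compare~\cite{GKL}.

\begin{lemma}\label{lem:calculus}
In the smooth cases, $\Psi(\mu,\cdot)$ has a unique minimizer $\psi(\mu)$ with zero sum, and this is a $C^1$ function of $\mu\in\Omega$.
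Near $(\mu,\psi(\mu))$, the function $\Psi$ is $C^2$ with Hessian form $\cE$.
Moreover, $h$ is $C^2$ on $\Omega$, $\nabla h=T$, and
\begin{equation}\label{eq:hessian}
\langle v,\nabla^2h(\mu)v\rangle=\min_w\cE(F),
\end{equation}
with the minimum attained at $w=D\psi(\mu)v$.
Every local minimizer of $f$ is a stable fixed point.
\end{lemma}

\begin{proof}
A minimizer exists because $\Psi(\mu,\cdot)$ is invariant under adding constants and is coercive modulo constants.
For $\lambda>0$, we differentiate under the integral.

Let $\lambda=0$.
The gradient of $\Psi$ is given by the integrals of $\rho$ and $x\rho$ over the cells, and at a minimizer each cell has mass $1/k$.
If the hyperplanes $\{a_j=a_l\}$ and $\{a_j=a_m\}$ coincided for distinct $j,l,m$, then one of the three functions would be a convex combination of the others, and its cell would be null.
So each cell is cut out by distinct hyperplanes.
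The derivative of a Gaussian moment over such a polyhedron is the flux through its facets, which is continuous by dominated convergence.
The facet $V_j\cap V_l$ has normal velocity $(F_j-F_l)/\|\mu_j-\mu_l\|$, which gives~\eqref{eq:energy}.

In both cases, the restriction of $\cE$ to $v=0$ is the Laplacian of a connected graph on $[k]$.
The claims about $\psi$ and $h$ now follow from the implicit function theorem.

It remains to show that local minimizers lie in $\Omega$ when $\lambda=0$.
At a local minimizer $\mu$, every optimal assignment has centroids $\mu$, since otherwise moving toward its centroids would decrease $f$.
If $\mu_j=\mu_l$, then we may redivide the mass with labels $j$ and $l$ by a hyperplane.
The assignment remains optimal and these two centroids become distinct, a contradiction.
\end{proof}

In particular, a fixed point is stable precisely when $\nabla^2h\preceq I$.

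\subsection{An inequality for doubly stochastic matrices}

We need a form of spectral sparsification~\cite{BSS} that preserves linear constraints.
Results of this type come from discrepancy theory~\cite{RR,LWZ}; Appendix~\ref{app:sparse} gives a short proof of the version we use.

\begin{lemma}\label{lem:sparse}
Let $\omega$ be a positive weight on a finite set, and let $\mathcal F$ be a space of real functions on this set that contains the constants and has dimension at most $N$.
There is a nonnegative weight $\omega'$ with at most $10^6N$ nonzero entries such that
\[
\sum_i\omega'_ie_i=\sum_i\omega_ie_i
\qquad\text{and}\qquad
\sum_i\omega'_ie_i^2\leq3\sum_i\omega_ie_i^2
\qquad\forall\,e\in\mathcal F.
\]
\end{lemma}

The following inequality is the reason our bounds do not deteriorate with $k$.

\begin{theorem}\label{thm:birkhoff}
Let $\Pi\in\R^{k\times k}$ be doubly stochastic, let $y_{pj}\in\R^d$, and put $\bar y_j:=\sum_p\Pi_{pj}y_{pj}$.
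Suppose that
\begin{equation}\label{eq:hyp}
\min_{\phi,w\in\R^k}\sum_{p,j}\Pi_{pj}\big(\langle y_{pj},v_j\rangle-\phi_p-w_j\big)^2\leq\tau\|v\|_F^2
\qquad\forall\,v\in\Rdk.
\end{equation}
Then
\[
\frac1k\sum_{p,j}\Pi_{pj}\|y_{pj}-\bar y_j\|^2\leq Cd\tau.
\]
\end{theorem}

\begin{proof}
On the support of $\Pi$, let $\mathcal F$ be the span of the array $\|y_{pj}-\bar y_j\|^2$ and all arrays $\langle y_{pj},v_j\rangle-\phi_p-w_j$.
Its dimension is at most $kd+2k+1\leq4kd$.
Lemma~\ref{lem:sparse} gives a matrix $\Pi'$ with $m\leq4\cdot10^6kd$ nonzero entries.
Since $\mathcal F$ contains the indicators of rows and columns, $\Pi'$ is doubly stochastic.
By the Birkhoff--von Neumann theorem, there is a random permutation $\pi$ with $\Prob\{\pi(j)=p\}=\Pi'_{pj}$.

Given $\pi$, put $v_j:=y_{\pi(j)j}-\bar y_j$, and let $e_{pj}:=\langle y_{pj},v_j\rangle-\phi_p-w_j$ attain the minimum in~\eqref{eq:hyp}.
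Optimality gives $\sum_{p,j}\Pi_{pj}e_{pj}=0$.
The matrix of $\pi$ has the same row and column sums as $\Pi$, so $\phi$ and $w$ cancel in the difference
\[
\sum_je_{\pi(j)j}
=\sum_je_{\pi(j)j}-\sum_{p,j}\Pi_{pj}e_{pj}
=\sum_j\langle y_{\pi(j)j}-\bar y_j,v_j\rangle
=\|v\|_F^2.
\]
Since $e\in\mathcal F$, Cauchy--Schwarz gives
\[
\|v\|_F^4
\leq\Big(\sum_{p,j}\Pi'_{pj}e_{pj}^2\Big)\sum_j\frac1{\Pi'_{\pi(j)j}}
\leq3\tau\|v\|_F^2\sum_j\frac1{\Pi'_{\pi(j)j}}.
\]
The last sum has expectation exactly $m$.
Therefore
\[
\sum_{p,j}\Pi_{pj}\|y_{pj}-\bar y_j\|^2
=\sum_{p,j}\Pi'_{pj}\|y_{pj}-\bar y_j\|^2
=\E\|v\|_F^2\leq3\tau m.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:landscape}}

To verify~\eqref{eq:hyp}, we need a Poincar\'e inequality within each component whose constant does not depend on how many cells meet that component.
We use the Brascamp--Lieb inequality~\cite{BL}: if $\nu\propto e^{-V}$ is a probability density with $V\in C^2$ and $\nabla^2V\succ0$, then every $C^1$ function $G\in L^2(\nu)$ satisfies
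\[
\Var_\nu G\leq\E_\nu\big\langle\nabla G,(\nabla^2V)^{-1}\nabla G\big\rangle.
\]
The change of weight below is adapted from Berndtsson and Charpentier~\cite{BC}.

\begin{lemma}\label{lem:poincare}
Let $P$ be a balanced Gaussian mixture, let $\mu\in\Omega$ have columns of norm at most $L$, and let $\psi=\psi(\mu)$.
Then every direction $F$ satisfies
\begin{equation}\label{eq:poincare}
\sum_p\Var(F_J(X)\mid S=p)\leq(\lambda+8\sigma L)\,\cE(F)+8\sigma^2k\,\E\|v_J\|^2.
\end{equation}
\end{lemma}

\begin{proof}
First let $\lambda>0$, in which case we prove~\eqref{eq:poincare} for every $\psi$.
A subscript $q$ refers to the law of $J$ given $X=x$.
With $\bar F(x):=\E_qF_J(x)$, we have
\[
\|\nabla u\|\leq L,
\qquad
\nabla^2u=\lambda^{-1}\Cov_q(\mu_J),
\qquad
\nabla\bar F=\E_qv_J+\xi,
\qquad
\xi:=\lambda^{-1}\Cov_q(\mu_J,F_J).
\]
Fix $p$, let $\E_p$ denote expectation given $S=p$, and put $\beta:=1/(2\sigma L)$.
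Let $\nu\propto e^{-V}$ be proportional to $e^{-2\beta u}$ times the density of the $p$th component.
Then $\Theta:=\nabla^2V\succeq\sigma^{-2}I+2\beta\nabla^2u$.
Choose $c$ so that $G:=(\bar F-c)e^{\beta u}$ has mean zero under $\nu$.
The exponential factors cancel in the Brascamp--Lieb inequality, leaving
\[
\E_p(\bar F-c)^2\leq\E_p\big\|\E_qv_J+\xi+\beta(\bar F-c)\nabla u\big\|_*^2,
\qquad
\|z\|_*^2:=\langle z,\Theta^{-1}z\rangle.
\]
We have $\|\beta\nabla u\|_*\leq\frac12$ and $\|\E_qv_J\|_*^2\leq\sigma^2\E_q\|v_J\|^2$.
Also, every $z\in\R^d$ satisfies
\[
\langle\xi,z\rangle^2
\leq\lambda^{-1}\Var_q(F_J)\,\langle z,\nabla^2u\,z\rangle
\leq\sigma L\lambda^{-1}\Var_q(F_J)\,\langle z,\Theta z\rangle,
\]
so $\|\xi\|_*^2\leq\sigma L\lambda^{-1}\Var_q(F_J)$.
Applying the triangle inequality in $L^2$ and absorbing the term with $\bar F-c$ gives
\[
\E_p(\bar F-c)^2\leq8\sigma L\lambda^{-1}\E_p\Var_q(F_J)+8\sigma^2\E_p\|v_J\|^2.
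\]
Since $\E_p(F_J-c)^2=\E_p\Var_q(F_J)+\E_p(\bar F-c)^2$, summing over $p$ proves~\eqref{eq:poincare}.

For the unregularized case, apply this inequality at $(\mu+sv,\psi+sw)$ for $0\leq s\leq s_0$, with $L+s_0\|v\|_F$ in place of $L$ and $s_0$ so small that the columns stay distinct.
Integrate over $s$.
The integral of $\cE(F)$ is the increment of $k\,\E F_J(X)$ between $s=0$ and $s=s_0$.
Ties among the $a_j(X)$ have probability zero, so every term converges as $\lambda\to0$ by dominated convergence.
Now divide by $s_0$, let $s_0\to0$, and use Lemma~\ref{lem:calculus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Put $g:=X-\hmu_S$.
For a unit vector $z$ and $s>0$, Jensen's inequality gives
\[
\exp\big(s\,\E[\langle g,z\rangle\mid J=j]\big)\leq k\,\E e^{s\langle g,z\rangle}\leq ke^{s^2\sigma^2/2}.
\]
Optimizing over $s$ yields $\|\E[g\mid J=j]\|\leq\sigma\sqrt{2\log k}$.
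Thus, every column of $\mu=T(\mu)$ has norm at most $R$.

Put $y_{pj}:=\E[X\mid S=p,J=j]$, so that $\bar y_j=\mu_j$.
Given $v$, choose $w$ to attain~\eqref{eq:hessian}.
Stability gives $\cE(F)\leq\|v\|_F^2$.
With $\phi_p:=\E[F_J(X)\mid S=p]$, Jensen's inequality and Lemma~\ref{lem:poincare} give
\[
\sum_{p,j}\Pi_{pj}\big(\langle y_{pj},v_j\rangle-\phi_p-w_j\big)^2
\leq\sum_p\Var(F_J(X)\mid S=p)
\leq(\lambda+8\sigma R+8\sigma^2)\|v\|_F^2.
\]
Since $\sigma\leq R$, Theorem~\ref{thm:birkhoff} applies with $\tau=\lambda+16\sigma R$.
Hence
\[
\cost(\mu)=\E\|X-y_{SJ}\|^2+\E\|y_{SJ}-\mu_J\|^2\leq d\sigma^2+Cd\tau.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avoid}}

\noindent\textbf{Step 1: Every orbit in $\Omega$ converges.}
The range of $T$ is bounded.
When $\lambda=0$, the cells $V_j$ and $V_l$ have mass $1/k$ and lie on opposite sides of a hyperplane with normal $\mu_j-\mu_l$.
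The one-dimensional marginals of $P$ have uniformly bounded densities, so some $c=c(P,k)>0$ satisfies
\begin{equation}\label{eq:monotone}
\langle T(\mu)_j-T(\mu)_l,\mu_j-\mu_l\rangle\geq c\|\mu_j-\mu_l\|.
\end{equation}
Thus, in both cases, $T(\Omega)$ lies in a compact subset of $\Omega$.
Keeping the assignment fixed while updating the centroids shows that
\begin{equation}\label{eq:descent}
f(\mu^t)-f(\mu^{t+1})\geq\tfrac1k\|\mu^{t+1}-\mu^t\|_F^2=\tfrac12\|\nabla f(\mu^t)\|_F\|\mu^{t+1}-\mu^t\|_F.
\end{equation}

Let $\mu^*$ be a limit point of the orbit, and put $f^*:=f(\mu^*)$.
We use the Kurdyka--\L ojasiewicz inequality~\cite{Kur,ABRS}.
If a $C^1$ function $f$ is real analytic, or is definable in an o-minimal structure, then there is a continuous concave increasing function $\chi$ with $\chi(0)=0$ such that $\chi'(f-f^*)\|\nabla f\|_F\geq1$ at all points near $\mu^*$ where $f>f^*$.
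Unless the orbit is eventually constant, this and~\eqref{eq:descent} give
\[
\|\mu^{t+1}-\mu^t\|_F\leq2\chi\big(f(\mu^t)-f^*\big)-2\chi\big(f(\mu^{t+1})-f^*\big)
\]
whenever $\mu^t$ is near $\mu^*$.
The right-hand side telescopes, so the orbit converges to $\mu^*$, which is then a fixed point.

For $\lambda>0$ and finitely supported $P$, the function $f$ is analytic by the implicit function theorem.
For $\lambda=0$, we use Speissegger's theorem~\cite{Spe}.
It provides an o-minimal expansion of the real exponential field in which a smooth function on a connected definable open set is definable whenever its gradient is.
Consider the $m$-variate normal distribution function as a function of its argument and its positive definite covariance.
Each derivative in the argument is a univariate normal density times an $(m-1)$-variate distribution function with semialgebraic inputs.
By the heat equation, each derivative in the covariance is a multiple of a second derivative in the argument.
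So these functions are definable, by induction on $m$.
The same reasoning applies to the expected maximum of a Gaussian vector, whose derivatives in the mean are normal distribution functions, and it extends to singular covariances by taking limits.
Hence $\Psi$, $h$ and $f$ are definable.

\medskip
\noindent\textbf{Step 2: Few orbits stay near an unstable fixed point.}
Let $\mu^*$ be a fixed point at which $H:=\nabla^2h(\mu^*)\succeq0$ has top eigenvalue $\theta>1$.
Let $E$ be the top eigenspace, and let $\theta'\in[0,\theta)$ bound the other eigenvalues.
Choose $\delta>0$ with $\theta-2\delta>\max\{1,\theta'+2\delta\}$, and an open ball $U\subseteq\Omega$ about $\mu^*$ on which $\|DT-H\|\leq\delta$.
Let $W$ be the Borel set of points whose entire orbit lies in $U$.

Suppose two points of $W$ have difference $z$ with $\|z_E\|\geq\|z_{E^\perp}\|$.
The difference $z'$ of their images satisfies
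\[
\|z'_E\|\geq(\theta-2\delta)\|z_E\|,
\qquad
\|z'_{E^\perp}\|\leq(\theta'+2\delta)\|z_E\|.
\]
The hypothesis therefore persists and the difference grows geometrically, which forces $z=0$.
So $W$ meets each line parallel to $E$ at most once, and $W$ is null by Fubini's theorem.
Countably many such balls cover the unstable fixed points.
It remains to show that $T^{-t}(W)$ is null for every $t$.

\medskip
\noindent\textbf{Step 3: The degeneracy of $T$ comes from its symmetries.}
If $\lambda=0$ and $d=1$, then the cells are intervals, and $w$ can be chosen to make $\cE(F)=0$.
In this case every fixed point is stable and we are done.
Otherwise, we find a Lie group $\cG$ of affine maps such that $T\circ g=T$ for all $g\in\cG$, and
\begin{equation}\label{eq:submersion}
(g,\mu)\mapsto gT(\mu)\text{ is a submersion for almost every }\mu.
\end{equation}

If $\lambda>0$, then by~\eqref{eq:hessian}, the kernel of $\nabla^2h$ consists of those $v$ for which each $\langle x,v_j-v_l\rangle$ is constant on the support of $P$.
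This subspace does not depend on $\mu$, and we let $\cG$ be the translations along it.
Then~\eqref{eq:submersion} holds because $\nabla^2h$ is symmetric.

If $\lambda=0$ and $d\geq2$, let $\cG$ consist of the maps $\mu\mapsto c\mu+b\one^T$ with $c>0$ and $b\in\R^d$.
These maps do not change the optimal assignment.
The pairs of cells that share a facet are the edges of the dual polyhedral subdivision of $\operatorname{conv}\{\mu_j\}$.
For almost every $\mu$, no three columns are collinear and all $2$-faces of this subdivision are triangles.
For $d\geq3$ this holds because no four columns are coplanar, and for $d=2$ it is Lemma~\ref{lem:planar} in Appendix~\ref{app:planar}.

Fix such a $\mu$, and let $v\in\ker\nabla^2h(\mu)$.
By~\eqref{eq:hessian}, some $w$ makes $F_j-F_l$ vanish on every facet $V_j\cap V_l$.
Hence $v_j-v_l=c_{jl}(\mu_j-\mu_l)$ on every edge.
Summing around a triangle shows that its three coefficients agree.
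Any two distinct edges of a subdivision of a convex polytope are joined by a chain of $2$-faces, consecutive ones sharing an edge.
So all the coefficients agree, and $v=c\mu+b\one^T$ for some $c\in\R$ and $b\in\R^d$.

Now suppose $v$ is orthogonal to the range of the differential in~\eqref{eq:submersion}.
Then $v\in\ker\nabla^2h(\mu)$, $\sum_jv_j=0$, and
\[
0=\langle v,T(\mu)\rangle=\frac ck\sum_{j<l}\langle\mu_j-\mu_l,T(\mu)_j-T(\mu)_l\rangle.
\]
By~\eqref{eq:monotone}, $c=0$, and so $v=0$.
This proves~\eqref{eq:submersion}.

\medskip
\noindent\textbf{Step 4: Conclusion.}
If $\mu\in W$ and $g\mu\in U$, then $g\mu\in W$.
Since $U$ is open, $\cG W$ is the union of the sets $gW$ over a countable dense subset of $\cG$, and so it is null.
Next, let $Z$ be any $\cG$-invariant null Borel set.
Its preimage under the map in~\eqref{eq:submersion} is $\cG\times T^{-1}(Z)$, and submersions pull back null sets to null sets.
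Thus, $T^{-1}(Z)$ is again $\cG$-invariant and null.
By induction, $T^{-t}(\cG W)$ is null for every $t$.\qed

\subsection{Proofs of Theorems~\ref{thm:sample} and~\ref{thm:balls}}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $B$ be the bound in Theorem~\ref{thm:landscape}, and let hats denote empirical quantities.
We may take the samples to be nested, so that $W_2(\widehat P,P)\to0$ almost surely.

For~(a), consider the open sets $O_t:=\{\mu\in\Omega:f(T^t(\mu))<2B\}$.
They increase with $t$, and their union has full measure by Theorems~\ref{thm:landscape} and~\ref{thm:avoid}.
Choose $t_0$ and an open set $O$ with compact closure in $O_{t_0}$ whose limiting probability exceeds $1-\delta/2$.
For large $n$, the initialization lies in $O$ with probability at least $1-\delta/2$.

Since $|\widehat f^{1/2}-f^{1/2}|\leq W_2(\widehat P,P)$, the convex functions $\widehat h$ converge pointwise to $h$.
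However ties are broken, the BalLOT update of $\mu$ is a subgradient of $\widehat h$ at $\mu$.
Under pointwise convergence of finite convex functions, subgradients converge uniformly on compact sets where the limit is differentiable~\cite[Theorem~24.5]{Roc}.
Hence the $t_0$th empirical iterate converges to $T^{t_0}$ uniformly on $\overline O$, and its empirical cost is eventually at most $3B$.
Later iterations cannot increase the cost.

For $k$-means++, the first seed has law $\widehat P$, and each later seed has law proportional to $\min_i\|x-\mu_i\|^2\,\widehat P(dx)$, where the minimum is over earlier seeds.
By induction and $W_2$-convergence, the seeds converge in distribution to those produced by the same rule from $P$, which have a joint density.
Uniformly sampled data points converge in distribution to $P^{\otimes k}$.

For~(b), the uniform law of large numbers shows that, almost surely, $\widehat\Psi$ and its first two derivatives converge locally uniformly to those of $\Psi$.
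By Lemma~\ref{lem:calculus}, the same is true of $\widehat h$ and $h$.
Empirical fixed points satisfy $\|\mu_j\|\leq k\,\widehat\E\|X\|$, so they stay bounded.
Any limit of empirical stable fixed points is therefore a stable fixed point for $P$.
The cost of a fixed point equals $\E\|X\|^2-\|\mu\|_F^2/k$, which also passes to the limit.
So for all large $n$, every empirical stable fixed point has cost at most $2B$.
Theorem~\ref{thm:avoid} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
By Theorem~\ref{thm:avoid}, it suffices to consider a stable fixed point $\mu$.
Its columns have norm at most $R$.
If $x$ and $x'$ belong to planted cluster $p$, then $|a_j(x)-a_j(x')|\leq2rR\leq2\lambda$, and so $q_j(x')\leq e^4q_j(x)$.
Averaging over either point gives
\begin{equation}\label{eq:comparable}
e^{-4}q_j(x)\leq\Pi_{pj}\leq e^4q_j(x).
\end{equation}
Given $v$, choose $w$ to attain~\eqref{eq:hessian}.
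For every $x$ in cluster $p$,
\[
\min_{\phi_p}\sum_j\Pi_{pj}\big(F_j(\hmu_p)-\phi_p\big)^2
\leq e^4\Var_{q(x)}F_J(\hmu_p)
\leq2e^4\Big(\Var_{q(x)}F_J(x)+r^2\,\E_{q(x)}\|v_J\|^2\Big).
\]
After averaging over $x$ and summing over $p$, the right-hand side becomes $2e^4(\lambda\cE(F)+r^2\|v\|_F^2)$.
Since $r^2\leq\lambda$, this verifies~\eqref{eq:hyp} with $y_{pj}=\hmu_p$ and $\tau=4e^4\lambda$.
Theorem~\ref{thm:birkhoff} then gives
\[
\cost(\mu)\leq\E\|X-\bar y_J\|^2\leq2r^2+2\,\E\|\hmu_S-\bar y_J\|^2\leq Cd\lambda.
\]
By Proposition~\ref{prop:recovery}, $\varepsilon:=\Prob\{S\neq\pi(J)\}\leq Cd\lambda/\Delta^2$.
A point whose most likely label is wrong gives probability at least $1/2$ to wrong labels, so such points form a fraction at most $2\varepsilon$.
By~\eqref{eq:comparable}, no point gives probability more than $e^4k\varepsilon$ to wrong labels, which proves the last claim.
\end{proof}

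\subsection{Proof of Theorem~\ref{thm:lower}}

Let the columns of $y\in\Rdk$ be the points of $\{\pm1\}^d$ with an even number of negative entries.
Coordinate permutations and even sign changes preserve $P$ and act transitively on these columns.
Hence, for $\mu=\alpha y$ with $\alpha>0$, the choice $\psi=0$ is optimal, and $T(\alpha y)=\alpha'y$ for some $\alpha'$.
By symmetry, each planted cluster gives equal shares, each at most $1/d$, to its $d$ neighbors in the cube.
We will see that all other shares are exponentially small.
For $\alpha\geq1/2$, every centroid is at distance at least $3/2$ from every planted center, so the cost is at least $1$ for large $d$.
It therefore suffices to find a fixed point with $\alpha\geq1/2$ and $\|\nabla^2h\|<1$.
We bound~\eqref{eq:hessian} by choosing $F_j(x)=\langle x-y_j,v_j\rangle$.

We begin with~(b).
Given $y_J=\one$, a planted center with $s$ negative entries has probability proportional to $e^{-\alpha ds/4}$.
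So for $\alpha\in[1/2,1]$, outside an event of exponentially small probability, $X=\one-2e_b$ with $b$ uniform on $[d]$.
The continuous map $\alpha\mapsto\alpha'$ thus sends $[1/2,1]$ into itself, and it has a fixed point.
There,
\[
\cE(F)\leq\frac1\lambda\sum_j\E[F_j(X)^2\mid J=j]\leq\frac d8\cdot\frac{4+o(1)}d\,\|v\|_F^2.
\]

For~(a), the cells do not depend on $\alpha$, and the cell of $\one$ is $V=\{x:x_b+x_c\geq0\ \forall\,b\neq c\}$.
Planted centers with three or more negative entries are at distance at least $\sqrt2$ from $V$.
At distance at least $\sqrt2$ from $\hmu_p$, the density $\rho_p$ of the $p$th component is at most $2^{d/2}e^{-1/(2\sigma^2)}$ times the density of $N(\hmu_p,2\sigma^2I)$.
Such regions contribute only $e^{O(d)-1/(2\sigma^2)}$ to all of our integrals.
The noise moves a centroid by at most $\sigma\sqrt{2\log k}=o(1)$, so $\alpha'=1-o(1)$.
At the fixed point $\alpha'y$, distinct centroids are at distance at least $2$, and so
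\[
\cE(F)\leq\sum_j\sum_p\int_{\partial V_j}F_j^2\rho_p\,d\mathcal H^{d-1}.
\]
By symmetry, it suffices to show that $\sum_p\int_{\partial V}\langle x-\one,z\rangle^2\rho_p\,d\mathcal H^{d-1}=o(1)$ uniformly over unit vectors $z$.

The only centers and facets within distance less than $\sqrt2$ of each other are the $d(d-1)$ pairs consisting of $\one-2e_b$ and the facet in $\{x_b+x_c=0\}$.
On this hyperplane, $\rho_p$ is $1/(\sqrt{2\pi}\sigma)$ times the law of $\one-2e_b+\sigma Z$.
Here $Z_c=-Z_b\sim N(0,1/2)$, and the other coordinates are independent standard normals.
The facet lies in the event $A$ that $Z_i\geq Z_c$ for all $i\notin\{b,c\}$.
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $U$ be the minimum of $d-1$ independent uniform variables on $[0,1]$.
Then
\[
\Prob(A)=2\sqrt\pi\int\varphi^2(1-\Phi)^{d-2}
=\frac{2\sqrt\pi}{d-1}\,\E\varphi(\Phi^{-1}(U))
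\leq\frac{C\sqrt{\log d}}{d^2},
\]
since $\E U=1/d$ and $\varphi(\Phi^{-1}(s))$ is concave and at most $s\sqrt{2\log(1/s)}$.
By H\"older's inequality,
\[
\E\big[(-2z_b+\sigma\langle Z,z\rangle)^2\,1_A\big]\leq8z_b^2\,\Prob(A)+C\sigma^2\Prob(A)^{3/4}.
\]
Summing over the pairs gives at most $C\sigma^{-1}d\,\Prob(A)+C\sigma d^2\Prob(A)^{3/4}=O(1/\sqrt{\log d})$.\qed

\section{Discussion}\label{sec:discussion}

We have shown that balance lets alternating minimization succeed from an uninformed start, with no extra centroids.
Several questions remain.

\medskip
\noindent\textbf{Rates.}
Theorem~\ref{thm:sample} is asymptotic in the sample size, and none of our theorems bounds the number of iterations.
Are polynomially many samples and steps enough?
Our constants are also far too large to predict experiments.

\medskip
\noindent\textbf{Dependence on the radius.}
The misclustering bound $d\sigma R/\Delta^2$ is weakest when $R\gg\Delta$, as happens for many clusters in a fixed dimension.
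Can $R$ be replaced by $\Delta$, up to logarithmic factors?
By Theorem~\ref{thm:lower}(a), the resulting bound $d\sigma/\Delta$ would be nearly optimal.

\medskip
\noindent\textbf{Unequal cluster sizes.}
Equal sizes enter through the Birkhoff--von Neumann theorem, and they cannot simply be dropped.
On the line, the iteration preserves the order of the centroids.
So if two clusters have masses $1/3$ and $2/3$, and the centroids with these prescribed masses start in the wrong order, then they stay there however large the separation is.
It would be interesting to know which additional moves repair this.

\appendix

\section{Sparse reweighting}\label{app:sparse}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Suppose the current weight $\omega$ has $m>10^6N$ nonzero entries, and put $\varepsilon:=\sqrt{N/m}$.
We remove a quarter of these entries while preserving each $\sum_i\omega_ie_i$ and multiplying each $\sum_i\omega_ie_i^2$ by at most $1+131\varepsilon$.
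Over all repetitions, the values of $\varepsilon$ sum to at most $10^{-3}/(1-\sqrt{3/4})<1/131$, so the total factor is less than $3$.

Let $u_i$ list the values at $i$ of an orthonormal basis of $\mathcal F$ in $L^2(\omega)$, and put $A_i:=\omega_iu_iu_i^T$.
Then $\sum_iA_i$ is an identity matrix of size at most $N$.
Write $A(z):=\sum_iz_iA_i$ and
\[
K:=\Big\{z\in\R^m:\sum_iz_i\omega_iu_i=0,\ \sum_iz_i=0\Big\}.
\]
Using the barrier function of~\cite{BSS}, minimize
\[
b+\frac1m\tr(bI-A(z))^{-1}-\frac{129\varepsilon}m\|z\|^2
\qquad\text{over}\qquad
z\in K\cap[-1,1]^m,\quad bI\succ A(z).
\]
A minimizer exists, since the objective tends to infinity as $b\to\infty$ and as $bI-A(z)$ becomes singular.
The value at $(b,z)=(\varepsilon,0)$ is at most $2\varepsilon$, so the minimizer satisfies $A(z)\prec bI\preceq131\varepsilon I$.
Put $M:=(bI-A(z))^{-1}$.
Optimality in $b$ gives $\tr M^2=m$, and so $\tr M\leq\sqrt{Nm}=\varepsilon m$.

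Call $i$ \textit{free} if $|z_i|<1$.
Second-order optimality gives
\[
Q(y):=\|MA(y)M^{1/2}\|_F^2\geq129\varepsilon\|y\|^2
\]
for every $y\in K$ supported on free indices.
The diagonal entries of $Q$ are $Q_{ii}=\tr(MA_i)\tr(M^2A_i)$, and
\[
\sum_i\sqrt{Q_{ii}}\leq\sqrt{\tr M\cdot\tr M^2}\leq m\sqrt\varepsilon.
\]
So at most $m/8$ of them exceed $64\varepsilon$.
If at least $m/4$ indices were free, there would be a set of $s\geq m/8$ free indices on which $Q$ has trace at most $64\varepsilon s$.
The vectors of $K$ supported on this set form a space of dimension at least $s-N-1\geq s/2$.
Since $Q\succeq0$, the same trace would be at least $129\varepsilon s/2$, a contradiction.

Thus, fewer than $m/4$ indices are free.
Since $\sum_iz_i=0$, at least $m/4$ indices have $z_i=-1$.
The weight $\omega_i(1+z_i)$ has the required properties.
\end{proof}

\section{Generic cells in the plane}\label{app:planar}

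\begin{lemma}\label{lem:planar}
Let $d=2$ and $\lambda=0$, and let $P$ be a Gaussian mixture.
For almost every $\mu$, no four cells share a point.
\end{lemma}

\begin{proof}
We may assume that no three columns of $\mu$ are collinear.
Fix four indices.
Cofactors give a nonzero vector $\alpha(\mu)\in\R^k$, supported on these indices and polynomial in $\mu$, with $\sum_j\alpha_j=0$ and $\sum_j\alpha_j\mu_j=0$.
Then $\zeta(\mu):=\sum_j\alpha_ja_j(x)$ does not depend on $x$ and is $C^1$ in $\mu$.
If the four cells share a point $x_0$, then $\zeta(\mu)=0$.
It suffices to show that $D\zeta(\mu)\neq0$ in this event, since the regular zeros of a $C^1$ function form a null set.

The four values $a_j(x_0)$ are equal and $\sum_j\alpha_j\equiv0$, so
\[
D\zeta(\mu)v=\ell(F):=\sum_j\alpha_jF_j(x_0),
\]
where $F$ is the minimizer in~\eqref{eq:hessian}.
Suppose this vanishes for all $v$.
Call a direction \textit{flat} if its $v$-component is zero, so that its functions are constants.
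On flat directions, $\cE$ is the Laplacian of a connected graph with edge weights $\omega_{jl}$.
So there is a flat $G$ for which the bilinear form satisfies $\cE(G,\cdot)=\ell$ on flat directions.
The minimizers in~\eqref{eq:hessian} are $\cE$-orthogonal to flat directions, and together they span all directions.
Therefore $\cE(G,\cdot)=\ell$ identically.
Testing with directions supported on a single index $j$ gives
\[
\sum_l\omega_{jl}(G_j-G_l)=\alpha_j,
\qquad
\sum_l\omega_{jl}(G_j-G_l)(z_{jl}-x_0)=0,
\]
where $z_{jl}$ is the $\rho$-barycenter of the facet $V_j\cap V_l$.

Since $\alpha\neq0$, the $G_j$ are not all equal.
Choose $j$ that maximizes $G_j$ and has a neighbor with a smaller value.
Then $\alpha_j>0$, so $j$ is one of the four indices.
As no three columns are collinear, $x_0$ is an extreme point of $V_j$.
But the second identity expresses $x_0$ as a convex combination of points in the relative interiors of facets of $V_j$, a contradiction.
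\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AV} D.~Arthur, S.~Vassilvitskii, $k$-means++: The advantages of careful seeding, SODA 2007.

\bibitem{ABRS} H.~Attouch, J.~Bolte, P.~Redont, A.~Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems, Math.\ Oper.\ Res.\ 35 (2010).

\bibitem{BSS} J.~Batson, D.~A.~Spielman, N.~Srivastava, Twice-Ramanujan sparsifiers, SIAM J.\ Comput.\ 41 (2012).

\bibitem{BC} B.~Berndtsson, P.~Charpentier, A Sobolev mapping property of the Bergman kernel, Math.\ Z.\ 235 (2000).

\bibitem{BBD} P.~S.~Bradley, K.~P.~Bennett, A.~Demiriz, Constrained $k$-means clustering, Microsoft Research technical report, 2000.

\bibitem{BL} H.~J.~Brascamp, E.~H.~Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J.\ Funct.\ Anal.\ 22 (1976).

\bibitem{DTZ} C.~Daskalakis, C.~Tzamos, M.~Zampetakis, Ten steps of EM suffice for mixtures of two Gaussians, COLT 2017.

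\bibitem{GKL} F.~de~Gournay, J.~Kahn, L.~Lebrat, Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure, Numer.\ Math.\ 141 (2019).

\bibitem{Jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J.~Wainwright, M.~I.~Jordan, Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences, NeurIPS 2016.

\bibitem{Kur} K.~Kurdyka, On gradients of functions definable in o-minimal structures, Ann.\ Inst.\ Fourier 48 (1998).

\bibitem{LWZ} L.~C.~Lau, R.~Wang, H.~Zhou, Spectral sparsification by deterministic discrepancy walk, SOSA 2025.

\bibitem{LSJR} J.~D.~Lee, M.~Simchowitz, M.~I.~Jordan, B.~Recht, Gradient descent only converges to minimizers, COLT 2016.

\bibitem{LM} W.~Luo, D.~G.~Mixon, BalLOT: Balanced $k$-means clustering with optimal transport, arXiv:2512.05926.

\bibitem{Mena} G.~Mena, On model-based clustering with entropic optimal transport, arXiv:2605.03240.

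\bibitem{MNVN} G.~Mena, A.~Nejatbakhsh, E.~Varol, J.~Niles-Weed, Sinkhorn EM: An expectation-maximization algorithm based on entropic optimal transport, arXiv:2006.16548.

\bibitem{MSS} Q.~M\'erigot, F.~Santambrogio, C.~Sarrazin, Non-asymptotic convergence bounds for Wasserstein approximation using point clouds, arXiv:2106.07911.

\bibitem{PC} G.~Peyr\'e, M.~Cuturi, Computational optimal transport, Found.\ Trends Mach.\ Learn.\ 11 (2019).

\bibitem{PCP} L.~Portales, E.~Cazelles, E.~Pauwels, On the sequential convergence of Lloyd's algorithms, arXiv:2405.20744.

\bibitem{QZC} W.~Qian, Y.~Zhang, Y.~Chen, Structures of spurious local minima in $k$-means, IEEE Trans.\ Inform.\ Theory 68 (2022).

\bibitem{RR} V.~Reis, T.~Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, SODA 2020.

\bibitem{Roc} R.~T.~Rockafellar, Convex Analysis, Princeton University Press, 1970.

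\bibitem{Spe} P.~Speissegger, The Pfaffian closure of an o-minimal structure, J.\ Reine Angew.\ Math.\ 508 (1999).

\bibitem{XHM} J.~Xu, D.~Hsu, A.~Maleki, Global analysis of expectation maximization for mixtures of two Gaussians, NeurIPS 2016.

\bibitem{Zhang} Y.~Zhang, M.~Zhou, W.~Xu, M.~Fazel, S.~S.~Du, Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions?, arXiv:2610.07551.

\bibitem{Zhou} M.~Zhou, W.~Xu, M.~Fazel, S.~S.~Du, Global convergence of gradient EM for over-parameterized Gaussian mixtures, arXiv preprint, 2025.

\end{thebibliography}

\end{document}
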